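# Note on a greedy algorithm for the inverse minimum cost flow problem under the bottleneck-type weighted Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tayyebi and Aman proved that the inverse minimum cost flow problem under the bottleneck-type weighted Hamming distance, with nonnegative penalties and nonnegative bounds on the cost modifications, is solvable in strongly polynomial time [European Journal of Operational Research 234 (2014) 916–920]. This note gives a short, self-contained proof. The arcs are visited once, in nonincreasing order of penalty, and each cost is moved as little as feasibility allows. The proof uses no dual variables, no search over objective values and no shortest path subroutine. On a network with $n$ nodes and $m$ arcs, the algorithm takes $O(mn^2)$ time.

*Keywords:* Combinatorial optimization; Minimum cost flow problem; Inverse problem; Hamming distance; Greedy algorithm

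## 1. Introduction

Let $N(V,A,\mathbf u,\mathbf c)$ be a network with $n$ nodes, none of them isolated, a set $A\subseteq V\times V$ of $m$ arcs, capacities $\mathbf u$ and costs $\mathbf c$. For given supplies $b(i)$, the minimum cost flow problem is

$$
\begin{aligned}
\min\ &\sum_{(i,j)\in A}c_{ij}x_{ij},\\
&\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b(i)\quad \forall i\in V,\\
&0\le x_{ij}\le u_{ij}\quad\forall (i,j)\in A.
\end{aligned}\tag{1}
$$

In the inverse problem, a feasible flow $\mathbf x^0$ is given, and the costs must be changed within prescribed bounds so that $\mathbf x^0$ is optimal. Under the bottleneck-type weighted Hamming distance, each arc has a penalty, and the largest penalty of a changed arc is to be minimized.

Jiang, Liu, Wu, and Yao (2010) proposed a cycle-canceling algorithm for this problem. Tayyebi and Aman (2014) showed that it can fail. They gave a strongly polynomial algorithm that rests on the reduced cost optimality conditions and performs a linear search, with one shortest path problem per iteration. Tayyebi and Aman (2018) later treated inverse linear programs, including this problem, by binary search. With one Bellman–Ford computation per iteration, linear search takes $O(m^2n)$ time and binary search takes $O(mn\log n)$ time. Bérczi, Mendoza-Cadena, and Varga (2023) gave a simple algorithm for the same objective when the feasible solutions are subsets of a ground set. There, each cost can be pushed to the bound that favors the given solution. An arc with $0<x^0_{ij}<u_{ij}$ has no such bound in general.

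These methods guess an objective value and then test whether the arcs of at most that penalty can be modified jointly. In this note, we choose the new costs directly, one at a time, and never revise them. The admissible values of the next cost form an interval, which is nonempty because three closed walks have nonnegative length. Optimality follows by looking at the first arc on which another solution differs. Thus the search, the dual system and the recovery of costs from its solution are all unnecessary. The running time is $O(mn^2)$, which is within $O(m^2n)$ since $n\le 2m$. It is not an improvement on binary search.

The tools are classical. Fixing values one by one, without backtracking, in ranges given by shortest path distances is the method of Dechter, Meiri, and Pearl (1991) for temporal networks. The existence of such values is a form of the feasible differential theorem (see Rockafellar, 1984). The distance update in Lemma 2.1 is also well known (see, e.g., Hunsberger, 2008). Our contribution is to apply these ideas to the arc costs in order of penalty. Everything needed is proved below.

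## 2. Problem definition

In this section, we state the inverse problem and record two elementary facts.

We work with auxiliary networks on $V$ whose arcs have lengths and may be parallel. Paths and cycles are directed and repeat no node. Every closed walk splits into cycles, so in a network without negative cycles every closed walk has nonnegative length. In such a network, $D(r,s)$ denotes the length of a shortest path from $r$ to $s$. In particular, $D(r,r)=0$, and $D(r,s)=+\infty$ if there is no path.

For $e=(i,j)\in A$, to *insert $e$ with range $[\alpha,\beta]$* into an auxiliary network means to add

- an arc $(i,j)$ of length $\beta$, if $x^0_e<u_e$, and
- an arc $(j,i)$ of length $-\alpha$, if $x^0_e>0$.

The residual network $N'(\mathbf d)$ of $\mathbf x^0$ under a cost vector $\mathbf d$ is obtained from the network with no arcs by inserting each $e\in A$ with range $[d_e,d_e]$. The flow $\mathbf x^0$ is optimal under $\mathbf d$ exactly when $N'(\mathbf d)$ has no negative cycle (Ahuja, Magnanti, & Orlin, 1993). Accordingly, the problem solved by Tayyebi and Aman (2014) is

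$$
\begin{aligned}
\min\ &\max_{e\in A}\ w_eH(d_e,c_e),\\
&N'(\mathbf d)\text{ has no negative cycle},\\
&c_e-p_e\le d_e\le c_e+q_e\quad\forall e\in A.
\end{aligned}\tag{2}
$$

Here $w_e\ge0$ is the penalty of $e$, and $H(d_e,c_e)$ is $1$ if $d_e\ne c_e$ and $0$ otherwise. The bounds $p_e,q_e\ge 0$ may be infinite, in which case arcs of length $+\infty$ are ignored.

**Lemma 2.1.** *Let $G$ be an auxiliary network with no negative cycle and with distances $D$. Adding an arc $(i,j)$ of length $\lambda$ creates a negative cycle if and only if $\lambda+D(j,i)<0$. If it creates none, the new distance from $r$ to $s$ is*

$$
\min\{D(r,s),\ D(r,i)+\lambda+D(j,s)\}.\tag{3}
$$

**Proof.** A new cycle consists of the new arc and a path of $G$ from $j$ to $i$, which proves the first claim. A path from $r$ to $s$ uses the new arc at most once, so its length is at least (3). Conversely, each finite term of (3) is the length of a walk from $r$ to $s$. In the absence of negative cycles, this walk contains a path from $r$ to $s$ that is no longer. $\square$

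**Lemma 2.2.** *Let $G$ be built by insertions from the network with no arcs. Suppose that $\mathbf d$ is feasible for (2) and that $d_e$ lies in every range with which $e$ was inserted, for all $e\in A$. Then $G$ has no negative cycle.*

**Proof.** If $\alpha\le d_e\le\beta$, then $d_e\le\beta$ and $-d_e\le-\alpha$. Hence each arc of $G$ has a counterpart in $N'(\mathbf d)$ with the same tail and head and no greater length. A negative cycle in $G$ would therefore give one in $N'(\mathbf d)$. $\square$

## 3. The greedy algorithm

In this section, we present the algorithm and prove that it solves the problem (2).

The algorithm starts from a network $G$ on $V$ with no arcs and only ever adds arcs to it. It stores the distances $D$ of $G$ and updates them by (3) after each added arc.

**Algorithm 1.**

*Step 1:* Insert each $e\in A$ with range $[c_e-p_e,\ c_e+q_e]$. If the test in Lemma 2.1 detects a negative cycle, stop and report that (2) is infeasible.

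*Step 2:* Take the arcs $e=(i,j)\in A$ in nonincreasing order of $w_e$, breaking ties arbitrarily. For each one, let $I_e$ be the interval of all real $z\in[c_e-p_e,\ c_e+q_e]$ such that

$$
z\ge -D(j,i)\ \text{ if } x^0_e<u_e,\qquad\qquad z\le D(i,j)\ \text{ if } x^0_e>0.\tag{4}
$$

Let $d_e$ be the point of $I_e$ nearest to $c_e$, and insert $e$ with range $[d_e,d_e]$.

*Step 3:* Output $\mathbf d$.

**Lemma 3.1.** *Suppose that $G$ has no negative cycle when Step 2 reaches $e=(i,j)$. Then $I_e$ is nonempty. Moreover, a number $z\in[c_e-p_e,\ c_e+q_e]$ belongs to $I_e$ if and only if inserting $e$ with range $[z,z]$ creates no negative cycle.*

**Proof.** We check that no lower bound defining $I_e$ exceeds an upper bound. Besides $c_e-p_e\le c_e+q_e$, this requires

$$
\begin{aligned}
(c_e+q_e)+D(j,i)&\ge0 &&\text{if } x^0_e<u_e,\\
-(c_e-p_e)+D(i,j)&\ge0 &&\text{if } x^0_e>0,\\
D(i,j)+D(j,i)&\ge 0 &&\text{if } 0<x^0_e<u_e.
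\end{aligned}
$$

Each left-hand side is either $+\infty$ or the length of a closed walk in $G$; the first two walks use the arcs added for $e$ in Step 1. So all three inequalities hold.

Inserting $e$ with range $[z,z]$ adds at most two arcs. A cycle through both consists of these two alone and has length $z-z=0$. Hence the new arcs can be tested separately, and by Lemma 2.1 the tests are exactly (4). $\square$

**Theorem 3.2.** *Algorithm 1 finds an optimal solution of the problem (2), or correctly reports that the problem is infeasible. It is strongly polynomial and takes $O(mn^2)$ time.*

**Proof.** If Step 1 detects a negative cycle, then (2) is infeasible by Lemma 2.2. Otherwise, Lemma 3.1 shows by induction that every $d_e$ is defined and that $G$ never acquires a negative cycle. At the end, $G$ contains $N'(\mathbf d)$, and each $d_e$ respects its bounds. Thus $\mathbf d$ is feasible.

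Let $\mathbf d'\ne\mathbf d$ be feasible, and let $e$ be the first arc in the order of Step 2 with $d'_e\ne d_e$. The vector $\mathbf d'$ respects all ranges used before Step 2 reaches $e$. By Lemma 2.2, inserting $e$ with range $[d'_e,d'_e]$ at that moment would create no negative cycle, so $d'_e\in I_e$ by Lemma 3.1. Since $d_e$ is the unique point of $I_e$ nearest to $c_e$,

$$
|d'_e-c_e|>|d_e-c_e|.\tag{5}
$$

In particular, $\mathbf d'$ changes the cost of $e$. Any arc changed by $\mathbf d$ either precedes $e$, and is then changed by $\mathbf d'$ too, or has penalty at most $w_e$. Hence the objective value of $\mathbf d$ is at most that of $\mathbf d'$, and $\mathbf d$ is optimal.

The algorithm sorts $m\le n^2$ penalties and adds at most $4m$ arcs, each in $O(n^2)$ time. The total is $O(mn^2)$. It only adds, subtracts and compares numbers. For rational data, all computed numbers therefore share the common denominator of the input, and each operation at most doubles the largest absolute value. So their sizes are polynomially bounded. $\square$

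Inequality (5) gives an additional property of the output: no other feasible vector is at least as close to $\mathbf c$ on every arc.

**Example 3.3.** Let $V=\{1,2,3\}$ and $A=\{(1,2),(1,3),(2,3)\}$. In this order, let the costs be $1,7,2$, the penalties $3,2,1$ and the flows $0,1,0$. All capacities are $2$, and $p_e=q_e=3$ for every arc. Step 1 adds the arcs $(1,2)$, $(1,3)$, $(3,1)$, $(2,3)$ with lengths $4,10,-4,5$ and finds no negative cycle. Step 2 proceeds as follows.

| Arc $e$ | Distances used | $I_e$ | $d_e$ |
|---|---|---|---|
| $(1,2)$ | $D(2,1)=1$ | $[-1,4]$ | $1$ |
| $(1,3)$ | $D(3,1)=-4,\ D(1,3)=6$ | $[4,6]$ | $6$ |
| $(2,3)$ | $D(3,2)=-5$ | $[5,5]$ | $5$ |

The first changed arc is $(1,3)$, so the optimal value is $w_{13}=2$.

## 4. Conclusion

The problem (2) is solved by one greedy pass through the arcs, in $O(mn^2)$ time. The proof needs only a distance update, three inequalities for closed walks and a comparison at the first differing arc.
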